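# Half a degree of ill-posedness and the difficulty of inverse estimation on invariant convex classes

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62C20, 65J20, 41A46.

*Key words and phrases.* Ill-posed problems, Gaussian noise, deterministic noise, optimal difficulty, noise folding, Besov classes.

**Abstract**

We study the number of linear functionals of the data that is needed to reach the minimax $L_2$-error in an inverse problem of degree $a$ in the Sobolev scale. The class of solutions is convex, balanced, bounded in a Sobolev space of positive order, and stable under shifts, localization, rotations and dilations. For designs chosen in advance, this number is the ratio of the sample sizes that give equal precision at the degrees $a+1/2$ and $a$. The law holds up to constants for deterministic noise. For white noise, with random designs allowed, it holds up to logarithmic factors in the number and in the precision. For Besov balls off two boundary lines we find the exact order, which shows a new phase transition.

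**1.** Let an unknown function $x$ from a class $\mathfrak M\subset X=L_2(\mathbb T^d)$ be observed through

$$y=Ax+\delta\xi. \tag{1}$$

The linear operator $A$ has degree of ill-posedness $a\ge0$ in the Sobolev scale $\{X_\mu\}$, where smoothness is counted in units of $d$ derivatives. The noise $\xi$ is either Gaussian white noise or an unknown element of norm at most one. We write $e_\delta(a)$ and $e_\delta^{\det}(a)$ for the minimax errors in these two models.

A numerical method can use only finitely many linear functionals of $y$. The least number of them that preserves the order of the minimax error is the *difficulty* of the problem. This notion was studied by Nussbaum and Pereverzev (1999), following Donoho, Liu and MacGibbon (1990). They considered a ball of $X_s$ and an operator diagonal in the scale, for which

$$e^{\det}_\delta(a)\asymp\delta^{\frac s{s+a}},\qquad e_\delta(a)\asymp\delta^{\frac s{s+a+1/2}}. \tag{2}$$

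They proved that linear estimation in white noise has difficulty of order $\delta^{-1/(s+a+1/2)}$, attained by spectral cut-off.

Their lower bound rests on linear widths. It does not apply to spatially inhomogeneous classes, where optimal estimators are nonlinear (Donoho (1995)). Two effects then compete. Without noise, random functionals can be far more economical than cut-off (Donoho (2006); see Krieg and Ullrich (2026) for a survey). With noise, compressing $N$ coordinates into $n$ numbers multiplies the variance by $N/n$.

The second effect, noise folding, is understood for sparse vectors in $\mathbb R^N$; see Arias-Castro and Eldar (2011), Candès and Davenport (2013) and, for sequential designs, Arias-Castro, Candès and Davenport (2013). For function classes with noisy data, the results known to us concern ellipsoids (Johnstone and Silverman (1991), Mathé and Pereverzev (2001)) or a prescribed kind of functionals (DeVore et al. (2025), Solodky and Volynets (2026)).

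We show that the difficulty can be read off from the way in which the minimax error depends on the degree of ill-posedness. This holds for all *regular* classes. These are the closed convex balanced classes which are bounded in some $X_{s_0}$, $s_0>0$, are shift invariant, and contain localized, rotated and dilated copies of their elements. No basis is assumed to describe the class or to diagonalize $A$. For designs chosen in advance the law is

$$\text{difficulty}\ \approx\ \min\{n:\ e_{\delta/\sqrt n}(a+\tfrac12)\le e_\delta(a)\}. \tag{3}$$

The right side is the number of repetitions of the experiment that compensates for an extra half degree of ill-posedness. For white noise, with random designs allowed, (3) holds up to powers of $\log(1/\delta)$ in the number and in the precision (Theorem 2). In particular,

$$e_\delta(a)=\delta^{\rho+o(1)},\quad e_\delta(a+\tfrac12)=\delta^{\rho'+o(1)}\quad\Longrightarrow\quad\text{difficulty}=\delta^{-2(\rho/\rho'-1)+o(1)}. \tag{4}$$

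Inserting (2) gives the exponent of Nussbaum and Pereverzev. For deterministic noise, (3) holds with $e^{\det}$ in place of $e$ and with constants in place of logarithms (Theorem 3).

We also determine, up to logarithms, the best error in white noise for every size of the design (Theorem 1). For Besov balls with $1\le p<2$ we remove all logarithmic gaps, except on boundary lines (Theorem 4). The usual dense zone then splits in two, and in one part the difficulty exceeds $\delta^{-1/(s+a+1/2)}$ by a power of $1/\delta$.

**2.** All functions are real and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $L$ multiply the Fourier coefficient $\hat x(\zeta)$, $\zeta\in\mathbb Z^d$, by $(1+|\zeta|)^d$, and put $\|x\|_\mu=\|L^\mu x\|$. Thus $X_\mu=H^{\mu d}(\mathbb T^d)$, and the $k$-th eigenvalue of $L^{-1}$ is of order $1/k$. The operator $A$ acts into a separable Hilbert space $Y$, and we assume only that

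$$d_1\|x\|_{-a}\le\|Ax\|\le d_2\|x\|_{-a},\qquad x\in X, \tag{5}$$

with $d_1,d_2>0$. In the diagonal setting of Nussbaum and Pereverzev, whitening their coloured noise $\xi^\beta$ replaces $a$ by $a-\beta$. So an extra half degree may also be viewed as a passage from $\xi^\beta$ to $\xi^{\beta-1/2}$.

A design of size $n$ is a collection $f_1,\dots,f_n\in Y$. It supplies the numbers $(f_i,y)$, and we may always take it orthonormal. For white noise put

$$\Delta_{n,\delta}=\inf\ \sup_{x\in\mathfrak M}\big(\mathbf E\|x-\tilde x\|^2\big)^{1/2}. \tag{6}$$

The infimum is over designs of size at most $n$, which may be random but are independent of $\xi$, and over all estimators $\tilde x$ based on the design and these numbers. Estimators may be nonlinear and randomized.

We write $\Delta^{\rm seq}_{n,\delta}$ when $f_i$ may also depend on the numbers already obtained. We write $\Delta^{\det}_{n,\delta}$ for the best error of a non-random design in the worst case over $x\in\mathfrak M$ and $\|\xi\|\le1$. Finally, $e_\delta(b)$ and $e^{\det}_\delta(b)$ are the minimax errors from the complete data $L^{-b}x+\delta\xi$.

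DEFINITION. A closed convex balanced set $\mathfrak M\ne\{0\}$ in $X$ is *regular* if it is bounded in $X_{s_0}$ for some $s_0>0$ and has the following two properties.

(R1) It is invariant under all shifts.

(R2) There are $\gamma>0$ and a nonzero $\chi\in C^\infty(\mathbb R^d)$, supported in $\{|t|<1/2\}$, such that the periodization of $t\mapsto\gamma\,(\chi x)(\lambda Ot)$ lies in $\mathfrak M$ for all $x\in\mathfrak M$, $\lambda\in[1,2]$ and $O\in SO(d)$.

These two properties hold for the unit ball of any shift invariant norm for which smooth cut-offs and local linear changes of variables are uniformly bounded operations. Examples are the isotropic Sobolev, Besov and Triebel–Lizorkin norms, the norms of $L_r$ and $BV$, and maxima of such norms.

From now on $\mathfrak M$ is regular, $0<\delta\le1/3$ and $\ell=\log(1/\delta)$. Positive constants $c,C$ may depend on $\mathfrak M$, $d$, $d_1$, $d_2$ and the degrees involved, but not on $n$ or the noise level.

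LEMMA 1. (i) *Let $B_1,B_2$ be linear operators into Hilbert spaces with $\|B_2x\|\le\|B_1x\|$ on the span of $\mathfrak M$. Then the data $B_2x+\delta\xi$ can be simulated from $B_1x+\delta\xi$, and each functional of the former requires one functional of the latter.*

(ii) *Each of the errors defined above is nondecreasing in $\delta$. It grows at most by a factor $t\ge1$ if $\delta$ or $\mathfrak M$ is multiplied by $t$.*

PROOF. We have $B_2=QB_1$ with $\|Q\|\le1$. If $\xi'$ is an independent white noise, then

$$Q(B_1x+\delta\xi)+\delta(I-QQ^*)^{1/2}\xi'$$

has the required law. Its value at $f$ uses only the functional $Q^*f$ of the original data. For deterministic noise omit the last term. This proves (i) and the monotonicity in (ii). For the rest of (ii), divide the data by $t$ and use $t^{-1}\mathfrak M\subset\mathfrak M$. ∎

By (5) and Lemma 1, replacing $A$ by $L^{-a}$ changes every error by a bounded factor. We therefore take $A=L^{-a}$ in the proofs.

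**3.** The extra half degree comes from the following lemma. Let $v$, $\lambda$, $O$ be independent and uniformly distributed on $\mathbb T^d$, $[1,2]$ and $SO(d)$. Let $Ux$ be the periodization of $t\mapsto(\chi x)(\lambda O(t-v))$. By (R1) and (R2), $\gamma U\mathfrak M\subset\mathfrak M$.

LEMMA 2. *For all orthonormal $f_1,\dots,f_n$ and all $x\in X$,*

$$\mathbf E\sum_{i=1}^n(f_i,AUx)^2\le Cn\,\|x\|^2_{-a-1/2}. \tag{7}$$

PROOF. The computation is a local form of the one behind the admissibility condition for wavelets (Grossmann and Morlet (1984)). Regard $u=\chi x$ as a function on $\mathbb R^d$, with Fourier transform $\hat u$. Then

$$|\widehat{Ux}(\zeta)|=\lambda^{-d}|\hat u(O\zeta/\lambda)|.$$

For $\zeta\ne0$, the random point $O\zeta/\lambda$ lies in the ball of radius $|\zeta|$ and has density at most $C|\zeta|^{-d}$. Hence

$$\mathbf E|\widehat{Ux}(\zeta)|^2\le C|\zeta|^{-d}\int_{|z|\le|\zeta|}|\hat u(z)|^2dz\le C(1+|\zeta|)^{2ad}\,\|u\|^2_{H^{-(a+1/2)d}(\mathbb R^d)}.$$

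Multiplication by $\chi$ is bounded from $X_\mu$ to $H^{\mu d}(\mathbb R^d)$ for every real $\mu$. Also $|\hat u(0)|=|(\chi,x)|\le C\|x\|_{-a-1/2}$. Thus, for all $\zeta$,

$$\mathbf E|\widehat{AUx}(\zeta)|^2\le C\|x\|^2_{-a-1/2}.$$

Parseval's identity in the variable $v$ gives

$$\mathbf E(f,AUx)^2=\sum_\zeta|\hat f(\zeta)|^2\,\mathbf E|\widehat{AUx}(\zeta)|^2\le C\|f\|^2\|x\|^2_{-a-1/2}.$$

Summing over the design proves (7). ∎

Choose $v_1,\dots,v_W$ so that $\sum_l\chi(t-v_l)^2$ is positive on the torus. Then, for some $c_1>0$,

$$\max_{l\le W}\|\chi\,x(\cdot+v_l)\|\ge c_1\|x\|,\qquad\|Ux\|\ge2^{-d/2}\|\chi x\|. \tag{8}$$

Next we divide the class into frequency bands. Let $\phi$ be a smooth radial nonincreasing function on $\mathbb R^d$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Let $S_j$ be the Fourier multiplier $\phi(2^{-j}\zeta)$, and put $Q_0=S_0$, $Q_j=S_j-S_{j-1}$. Denote by $V_j$ the space of trigonometric polynomials with spectrum in $2^{j-1}<|\zeta|<2^{j+1}$ (in $|\zeta|<2$ if $j=0$). Put

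$$N_j=2^{jd},\qquad\mathfrak M_j=\mathfrak M\cap V_j.$$

Then $\dim V_j\le CN_j$, and $\|x\|_\mu\asymp N_j^\mu\|x\|$ on $V_j$. The spaces $V_i$ and $V_j$ are orthogonal for $|i-j|\ge2$.

The operators $S_j$ are convolutions with kernels whose $L_1$-norms are uniformly bounded. Convexity and (R1) therefore give the first two of the relations

$$S_j\mathfrak M\subset C\mathfrak M,\qquad Q_j\mathfrak M\subset C\mathfrak M_j,\qquad R_j:=\sup_{x\in\mathfrak M}\|x-S_jx\|\le CN_j^{-s_0}. \tag{9}$$

The third follows from boundedness in $X_{s_0}$. Let $J$ be the least index with $N_J^{-s_0}\le\delta^2$, so that $J\le C\ell$.

Within one band the problem is a direct one. We describe it by local entropy, as in Le Cam (1973), Birgé (1983) and, for convex sets, Neykov (2023). Let $2^{k_j(\varepsilon)}$ be the largest number of points of $\mathfrak M_j$ with norms at most $4\varepsilon$ and mutual distances greater than $\varepsilon$. A volume comparison gives $k_j(\varepsilon)\le CN_j$. By rescaling, $k_j$ is nonincreasing in $\varepsilon$. For fixed $\varepsilon$ it vanishes when $j$ is large.

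For $\varepsilon\ge\delta^2$, the set $Q_j\mathfrak M$ has a $C\varepsilon$-net $F_j\subset V_j$ with

$$\log_2|F_j|\le C\ell\,k_j(\varepsilon). \tag{10}$$

Indeed, $(\mathfrak M_j-z)/2\subset\mathfrak M_j$ for $z\in\mathfrak M_j$. So the part of $\mathfrak M_j$ within distance $8t$ of $z$ is covered by $2^{k_j(t)}$ balls of radius $2t$ centred in $\mathfrak M_j$. Start from a ball around $0$ that contains $\mathfrak M_j$ and apply this with $t=4^i\varepsilon$, letting $i$ decrease to $0$. There are at most $C\ell$ steps, and (10) follows from (9).

For $b\ge0$ and $\tau>0$ define

$$\omega_b(\tau)=\inf\{\varepsilon>0:\ \tau^2N_j^{2b}k_j(\varepsilon)\le\varepsilon^2\ \text{ for all }j\}. \tag{11}$$

The condition in (11) holds for every $\varepsilon>\omega_b(\tau)$ and fails for every smaller $\varepsilon$.

We use Fano's inequality in the following form. Suppose that $H\ge2$ hypotheses are equally likely, and that the average Kullback–Leibler divergence of their laws from one fixed law is at most $\frac16\log H$. Then every test errs with probability at least $1/4$.

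LEMMA 3. *For all $b\ge0$, $\tau>0$ and $n\ge1$,*

$$e_\tau(b)\ge c\,\omega_b(\tau),\qquad\Delta_{n,\delta}\ge c\,\omega_{a+1/2}(\delta/\sqrt n). \tag{12}$$

PROOF. Take $\varepsilon<\omega_b(\tau)$. For some $j$, the number $k=k_j(\varepsilon)$ satisfies $\varepsilon^2<\tau^2N_j^{2b}k$. In particular $k\ge1$. The corresponding separated set $G\subset\mathfrak M_j$ has $2^k$ points, and

$$\|z\|_{-b}^2\le C\tau^2k,\qquad z\in G.$$

Apply Fano's inequality to the signals $\eta z$, $z\in G$, with a small constant $\eta$ and with pure noise as the fixed law. This proves the first bound.

For the second bound let $b=a+1/2$ and $\tau=\delta/\sqrt n$. For each $l\le W$ take a maximal subset $G_l\subset G$ whose mutual distances exceed $c_1\varepsilon/2$ in the seminorm $\|\chi\,x(\cdot+v_l)\|$. Assign to each point of $G$ a nearest point in every $G_l$. By (8) this assignment is injective, so $\prod_l|G_l|\ge2^k$. After a shift we obtain $z_1,\dots,z_H\in\mathfrak M$ with

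$$H\ge\max(2,2^{k/W}),\qquad\|\chi(z_i-z_{i'})\|>c_1\varepsilon/2\quad(i\ne i'),\qquad\|z_i\|_{-b}^2\le C\tau^2k.$$

Draw $U$ independently of the design, and reveal both to the statistician. Under hypothesis $i$ let the signal be $\eta\gamma Uz_i\in\mathfrak M$. By (8), these signals are $c\eta\varepsilon$-separated for every $U$. By (7), the divergence from the law with zero signal is at most

$$C\eta^2\delta^{-2}n\,\tau^2k=C\eta^2k.$$

For small $\eta$ Fano's inequality applies, and the root mean square error is at least $c\varepsilon$. ∎

**4.** We turn to upper bounds. Low frequencies are measured completely, and each higher band is projected on a random subspace. Designs of this kind were used for noiseless recovery by Donoho (2006). In each band we use least squares over a finite set, in the spirit of Haupt and Nowak (2006).

LEMMA 4. *Let $V$ be a Euclidean space of dimension $N$, let $F\subset V$ be finite, and put $k=\log_2|F|$. Let $m\ge6k$ be a positive integer. From at most $m$ random functionals of $y=x+\sigma\xi$ one can construct $\tilde x\in F$ such that, for every $x\in V$,*

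$$\mathbf E\|\tilde x-x\|^2\le C\big\{\operatorname{dist}(x,F)^2+\sigma^2k\max(1,N/m)\big\}. \tag{13}$$

*The constant is absolute and the law of the functionals does not depend on $F$.*

PROOF. We may assume $k\ge1$. Put $w=\min(1,m/N)$. Let $P=I$ if $m\ge N$, and otherwise let $P$ be a uniformly distributed orthogonal projector of rank $m$. Let $\tilde x$ minimize $\|P(y-z)\|$ over $z\in F$.

Let $z_0\in F$ be nearest to $x$, and put $D=\|P(x-z_0)\|$. Let $Z$ be the maximum of $|(\xi,u)|/\|u\|$ over the nonzero vectors $u=P(z-z_0)$, $z\in F$. Then $\mathbf E(Z^2\mid P)\le Ck$. The definition of $\tilde x$ gives

$$\|P(\tilde x-x)\|^2\le D^2+2\sigma Z\big(\|P(\tilde x-x)\|+D\big),$$

and hence

$$\|P(\tilde x-x)\|\le D+2\sigma Z. \tag{14}$$

This settles the case $P=I$.

Otherwise, for a unit vector $u$, the variable $\|Pu\|^2$ has a beta distribution with $\mathbf E\|Pu\|^4\le3w^2$. By Lemma 2.2 of Dasgupta and Gupta (2003), both $\mathbb P\{\|Pu\|^2\le tw\}$ for $t<1$ and $\mathbb P\{\|Pu\|^2\ge tw\}$ for $t>1$ are at most

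$$(te^{1-t})^{m/2}. \tag{15}$$

Let $\Gamma$ be the maximum of $w\|z-x\|^2/\|P(z-x)\|^2$ over $z\in F\setminus\{x\}$. For $t\ge2e$,

$$\mathbb P\{\Gamma>t\}\le2^k(e/t)^{m/2}\le(2e/t)^3,$$

so $\mathbf E\Gamma^2\le C$. By (14), $\|\tilde x-x\|^2\le w^{-1}\Gamma(2D^2+8\sigma^2Z^2)$. Now apply the Cauchy–Schwarz inequality to the first term and condition on $P$ in the second. ∎

By Lemma 1, the data $L^{-b}x+\tau\xi$ yield an observation of $Q_jx$ in white noise of level $C\tau N_j^b$. Apply Lemma 4 with $P=I$ to every band $j\le J$, using the nets (10) with $\varepsilon=2\omega_b(\tau)+\delta^2$. Each band has mean square error at most $C\ell\varepsilon^2$. The errors lie in the spaces $V_j$, so their squares add up to a factor $2$, whatever their dependence. With (9) this proves

$$e_\tau(b)\le C\ell\,\big(\omega_b(\tau)+\delta^2\big)\qquad\text{for all }\tau>0. \tag{16}$$

We now describe the design. Let $m\ge n$, and let $j_0$ be the last index with $N_{j_0}\le n$.

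First measure the Fourier coefficients of $y$ with $|\zeta|<2^{j_0+1}$. There are at most $Cn$ of them. By Lemma 1, with $Q=S_{j_0}$, they allow us to simulate the complete data for the signal $S_{j_0}x\in C\mathfrak M$. So $S_{j_0}x$ is estimated with error at most $Ce_\delta(a)$.

Then, for $j_0<j\le J$, estimate $Q_jx$ by Lemma 4 with $m$ functionals. Here we may use any $\alpha_j$-net $F_j\subset V_j$ of $Q_j\mathfrak M$ with $6\log_2|F_j|\le m$. The remaining part of $x$ has norm at most $C\delta^2$. It is negligible, since Lemma 1 gives $e_\delta(a)\ge\delta e_1(a)\ge c\delta$.

The whole design has size at most $Cm\ell$, and

$$\Delta_{Cm\ell,\delta}^2\le C\Big\{e_\delta(a)^2+\sum_{j_0<j\le J}\Big(\alpha_j^2+\frac{\delta^2}{n}N_j^{2a+1}\log_2|F_j|\Big)\Big\}. \tag{17}$$

For given $n$ and $m$, the design depends on $\mathfrak M$ only through $s_0$.

Let $\mathcal E_k$ be the infimum of the radii for which $\mathfrak M$ can be covered by at most $2^k$ balls of $X$.

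THEOREM 1. *Let $\mathfrak M$ be regular and let $A$ satisfy (5). For all $n\ge1$ and $0<\delta\le1/3$,*

$$\Delta_{n,\delta}\ge c\big\{e_\delta(a)+\mathcal E_{Cn\ell}+\ell^{-1}e_{\delta/\sqrt n}(a+\tfrac12)\big\}, \tag{18}$$

$$\Delta_{Cn\ell,\delta}\le C\big\{e_\delta(a)+\ell^{1/2}\mathcal E_n+\ell\,e_{\delta/\sqrt n}(a+\tfrac12)\big\}. \tag{19}$$

PROOF. The first term in (18) is evident. The third follows from (12), (16) and $\Delta_{n,\delta}\ge c\delta$.

For the second term, note that an orthonormal design gives data with law $N(\mu,\delta^2I_n)$, where $|\mu|\le C$. The divergence of this law from $N(0,I_n)$ is at most $n\ell+C$. If $\varepsilon<\mathcal E_k$, then $\mathfrak M$ contains more than $2^k$ points with mutual distances greater than $\varepsilon$. Fano's inequality with $k=Cn\ell$ completes the proof of (18).

For (19) take $m=6n$ and $\varepsilon=2\omega_{a+1/2}(\delta/\sqrt n)+\delta^2$. If the net (10) has at most $2^n$ points, use it. Otherwise use the image under $Q_j$ of a $2\mathcal E_n$-net of $\mathfrak M$ with at most $2^n$ points. In both cases

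$$\log_2|F_j|\le\min\{n,\,C\ell k_j(\varepsilon)\},\qquad\alpha_j\le C(\varepsilon+\mathcal E_n).$$

By (11), each summand in (17) is at most $C(\mathcal E_n^2+\ell\varepsilon^2)$. There are at most $C\ell$ summands. The first bound in (12) and $\ell\delta^2\le Ce_\delta(a)$ now give (19). ∎

The first two terms correspond to those in Theorem 3 of Nussbaum and Pereverzev (1999). For a ball of $X_s$, the quantity $e_{\delta/\sqrt n}(a+\frac12)$ has the order of a weighted geometric mean of $n^{-s}$ and $e_\delta(a)$. This is why it is not seen there.

REMARK 1. If $\mathcal E_k\le Ck^{-s}$ with $s>1/2$, then (19) is attained by a non-random design, with $n^{-s}$ in place of $\mathcal E_n$.

To see this, fix a band and take nets $G_i\subset V_j$ of $Q_j\mathfrak M$, $i\ge0$, with at most $2^{2^in}$ points and radius $C(2^in)^{-s}$. By (15) and a union bound, there is a projector $P$ of rank at most $6n$ with two properties. First, $\|Pz\|^2\asymp w\|z\|^2$ for all differences $z$ of points of $F_j\cup G_0$. Second, $\|Pz\|^2\le C2^iw\|z\|^2$ for all $z\in G_{i+1}-G_i$ and all $i$.

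Expand $Q_jx$ along its nearest points in the nets $G_i$. Since $s>1/2$, the series converges and gives $D\le C\sqrt w(\alpha_j+n^{-s})$ in (14). It remains to use $\|\tilde x-z_0\|\le Cw^{-1/2}\|P(\tilde x-z_0)\|$.

**5.** We can now make (3) precise. For $K,t>0$ put

$$n_\delta(K)=\min\{n\ge1:\ \Delta_{n,\delta}\le Ke_\delta(a)\},$$

$$r_\delta(t)=\min\{n\ge1:\ e_{\delta/\sqrt n}(a+\tfrac12)\le t\,e_\delta(a)\}.$$

Thus $n_\delta(K)$ is the difficulty, and $r_\delta(t)$ is a ratio of sample sizes that involves only complete data. The next theorem shows that at optimal precision the entropy term of Theorem 1 drops out.

THEOREM 2. *Let $\mathfrak M$ be regular and let $A$ satisfy (5). There are $K_0$ and $\delta_0>0$ such that, for $K\ge K_0$ and $\delta\le\delta_0$,*

$$r_\delta(CK\ell)\le n_\delta(K)\le C\ell^2\,r_\delta(c/\ell). \tag{20}$$

*If $e_\delta(a)=\delta^{\rho+o(1)}$ and $e_\delta(a+\frac12)=\delta^{\rho'+o(1)}$ as $\delta\to0$, then for every fixed $K\ge K_0$*

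$$n_\delta(K)=\delta^{-2(\rho/\rho'-1)+o(1)}.$$

PROOF. The left inequality follows from (18).

For the right one, (16) and $e_\delta(a)\ge c\delta$ show that there is $c_2>0$ such that $\varepsilon=c_2e_\delta(a)/\ell$ satisfies

$$\delta^2\le\varepsilon<\omega_a(\delta)$$

for small $\delta$. Put $n=r_\delta(c/\ell)$. If $c$ is small enough, (12) gives $\omega_{a+1/2}(\delta/\sqrt n)<\varepsilon$.

Let $i$ be an index that maximizes $N_j^{2a}k_j(\varepsilon)$. By (11),

$$\delta^2N_i^{2a}k_i(\varepsilon)>\varepsilon^2,\qquad\delta^2N_i^{2a+1}k_i(\varepsilon)\le n\varepsilon^2.$$

Hence $N_i<n$. For $j\le i$ we get $k_j(\varepsilon)\le CN_j\le Cn$. For $j>i$, maximality gives $k_j(\varepsilon)\le k_i(\varepsilon)\le Cn$.

So all the nets (10) are admissible in (17) with $m=\lceil Cn\ell\rceil$. Each summand is at most $C\ell\varepsilon^2$, and the sum is at most $C\ell^2\varepsilon^2\le Ce_\delta(a)^2$. The design has size at most $Cn\ell^2$. This proves (20).

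For the last assertion, Lemma 1 gives $\rho'\le\rho$, and cut-off together with (9) gives $\rho'>0$. If $t=\delta^{o(1)}$, the definition of $r_\delta$ then yields $r_\delta(t)=\delta^{-2(\rho/\rho'-1)+o(1)}$. ∎

Define $n^{\det}_\delta(K)$ and $r^{\det}_\delta(t)$ in the same way from $\Delta^{\det}$ and $e^{\det}$. For deterministic noise the law holds without logarithms. The same argument gives a lower bound for sequential designs in white noise.

THEOREM 3. *Let $\mathfrak M$ be regular and let $A$ satisfy (5). For all $n\ge1$,*

$$\min\big(\Delta^{\det}_{n,\delta},\,\Delta^{\rm seq}_{n,\delta}\big)\ge c\,e^{\det}_{\delta/\sqrt n}(a+\tfrac12). \tag{21}$$

*For all sufficiently large $K$,*

$$r^{\det}_\delta(CK)\le n^{\det}_\delta(K)\le C\,r^{\det}_\delta(c). \tag{22}$$

*For $A=L^{-a}$, the upper bound is attained by measuring the lowest Fourier coefficients.*

PROOF. Put

$$\Omega_b(\tau)=\sup\{\|x\|:\ x\in\mathfrak M,\ \|x\|_{-b}\le\tau\}.$$

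It is classical that $\Omega_b(\tau)\le e_\tau^{\det}(b)\le2\Omega_b(\tau)$; see Traub, Wasilkowski and Woźniakowski (1988).

Let $\tau=\delta/\sqrt n$, and take $x\in\mathfrak M$ with $\|x\|_{-a-1/2}\le\tau$. By (8), after a shift we have $\|Ux\|\ge c\|x\|$ for all $U$. For a given design, (7) provides a value of $U$ with $\sum_i(f_i,AUx)^2\le C\delta^2$. If $\eta$ is a small constant, both signals $\pm\eta\gamma Ux$ are compatible with zero data. Hence $\Delta^{\det}_{n,\delta}\ge c\|x\|$.

For a sequential design, orthonormalize the functionals as they are chosen. Let $\mathbb P_z$ be the law of the design and the data under the signal $z$. As in Castro (2014), we compute the divergence under the zero signal. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)=\frac1{2\delta^2}\,\mathbf E_0\sum_{i=1}^n(f_i,Az)^2.$$

The law of the design under $\mathbb P_0$ does not depend on $z$. By (7), the divergence is therefore at most $C\eta^2$ for some $z=\eta\gamma Ux$. Pinsker's inequality and the two-point bound give $\Delta^{\rm seq}_{n,\delta}\ge c\|x\|$. This proves (21) and the left side of (22).

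For the right side we use the inequalities

$$c\min(R_j,\tau N_j^b)\le\Omega_b(\tau)\le R_j+C\tau N_j^b, \tag{23}$$

valid for all $j$ and $\tau>0$. The upper one follows from $\|S_jx\|\le CN_j^b\|x\|_{-b}$. For the lower one, rescale $z=x-S_jx$, which lies in $C\mathfrak M$ and satisfies $\|z\|_{-b}\le N_j^{-b}\|z\|$.

Let $n=r^{\det}_\delta(c)$, $\tau=\delta/\sqrt n$ and $\varepsilon=\Omega_{a+1/2}(\tau)$. By (23) there is $C_1$ with

$$\min(R_j,\tau N_j^{a+1/2})\le C_1\varepsilon\qquad\text{for all }j.$$

Let $j_1$ be the first index with $N_{j_1}\ge n$. Let $j$ be the first index not less than $j_1$ with $R_j\le C_1\varepsilon$.

Suppose that $j>j_1$. Then $\delta N_{j-1}^a\le\tau N_{j-1}^{a+1/2}\le C_1\varepsilon$, and (23) gives $\Omega_a(\delta)\le C\varepsilon$. This contradicts the choice of $n$ if $c$ is small.

Thus $R_{j_1}\le C_1\varepsilon\le Ce^{\det}_\delta(a)$. The element $S_{j_1}y$ is determined by $Cn$ Fourier coefficients, and it is admissible data for the signal $S_{j_1}x\in C\mathfrak M$. So $S_{j_1}x$, and with it $x$, is recovered with error at most $Ce_\delta^{\det}(a)$. ∎

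REMARK 2. Condition (R2) cannot be omitted. Take the elements of the unit ball of $X_s$ with spectrum in $\{\pm(2^j,0,\dots,0):j\ge0\}$. All other conditions hold, and $e_\delta(b)=\delta^{s/(s+b)+o(1)}$. So (4) would predict a power of $1/\delta$, whereas $C\ell$ Fourier coefficients suffice.

REMARK 3. Periodicity is a convenience. Let $\mathfrak M^0$ consist of the elements of $\mathfrak M$ supported in a ball $\{|t|\le\varrho\}$, $\varrho<1/2$, that contains the support of $\chi$. The $W$ maps $x\mapsto\gamma\chi\,x(\cdot+v_l)$ send $\mathfrak M$ into $\mathfrak M^0$ and are bounded in every $X_\mu$. Moreover, $x$ is a bounded linear function of their values.

By Lemma 1, each error for $\mathfrak M$ with $Wn$ functionals is at most $C$ times the error for $\mathfrak M^0$ with $n$ functionals. The same comparison holds for complete data. Since $\mathfrak M^0\subset\mathfrak M$, the bounds (18)–(22) hold for $\mathfrak M^0$ as well, and (5) is then needed only for functions supported in the ball. This covers the planar Radon transform, for which $a=1/4$ (Natterer (1986)).

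**6.** Now let $\mathfrak M$ be the unit ball of the Besov space $B^{sd}_{p,q}(\mathbb T^d)$, where $1\le p<2$ and $1\le q\le\infty$. Put

$$\nu=\frac1p-\frac12,\qquad s'=s-\nu,$$

and assume $s'>0$. Then $\mathfrak M$ is regular. The minimax errors are known (Donoho (1995), Johnstone and Paul (2014)):

$$e_\delta(a)\asymp\begin{cases}\delta^{s/(s+a+1/2)},&s>(2a+1)\nu,\\[2pt](\delta\sqrt\ell)^{s'/(s'+a)},&s<(2a+1)\nu.\end{cases} \tag{24}$$

THEOREM 4. *Let $\mathfrak M$ be this Besov ball and let $A$ satisfy (5). Put $\tau=\delta/\sqrt n$. Uniformly in $n\ge1$ and $0<\delta\le1/3$,*

$$\Delta_{n,\delta}\asymp\begin{cases}e_\delta(a)+n^{-s},&s>(2a+2)\nu,\\[2pt]e_\delta(a)+n^{-s}+\big(\tau^2\log(1/\tau)\big)^{\frac{s'}{2s'+2a+1}},&s<(2a+2)\nu.\end{cases}$$

PROOF. Expand $x$ in a sufficiently smooth periodic wavelet basis. Let $\theta_j\in\mathbb R^{D_j}$, $D_j\asymp N_j$, be the coefficients of level $j$. By the wavelet description of Besov and Sobolev norms (Triebel (2008)) and Lemma 1, we may assume that

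$$\mathfrak M=\big\{\theta:\ \|(N_j^{s'}|\theta_j|_p)_j\|_{l_q}\le1\big\},\qquad A\theta=(N_j^{-a}\theta_j)_j.$$

Write $\varepsilon_*=(\tau^2\log(1/\tau))^{s'/(2s'+2a+1)}$.

*Lower bounds.* At a level with $2n\le D_j\le Cn$, the class contains a Euclidean ball of radius $cn^{-s}$. On a ball of dimension $2n$, every randomized sequential method using $n$ exact linear functionals has worst-case mean error at least half the radius (Krieg, Novak and Ullrich (2024), Lemma 11). Such a method can generate the noise itself, so

$$\Delta_{n,\delta}\ge\Delta_{n,\delta}^{\rm seq}\ge cn^{-s}. \tag{25}$$

Next choose $j$ with $N_j^{-s'}\asymp\varepsilon_*$ and $D_j\ge2$. Then $\log D_j\asymp\log(1/\tau)$. Take as hypotheses the $D_j$ basis vectors of this level, multiplied by $\eta N_j^{-s'}$. The projector on the span of the design has trace at most $n$. Hence the average divergence from pure noise is at most

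$$\frac{\eta^2N_j^{-2s'-2a}\,n}{2\delta^2D_j}\le C\eta^2\log D_j.$$

Fano's inequality gives $\Delta_{n,\delta}\ge c\varepsilon_*$. The bound by $e_\delta(a)$ is evident.

*Upper bounds.* It is enough to use $Cn$ functionals, because the right sides change by a bounded factor when $n$ does. Put $g=s'/\nu$. The two cases of the theorem are $g>2a+1$ and $g<2a+1$.

In the first case, (24) and monotonicity in $n$ allow us to assume $n\le\lceil\delta^{-1/(s+a+1/2)}\rceil$, and we put $\varepsilon=n^{-s}$. In the second case we put $\varepsilon=\max(n^{-s},\varepsilon_*)$. In both cases let $N_*=\varepsilon^{-1/s'}$.

The levels with $N_j\le n$ are measured completely and are estimated jointly with error at most $Ce_\delta(a)$. The levels with $N_j>\max(n,N_*)$ are estimated by zero, at a total cost of at most $C\varepsilon$. For the levels with $n<N_j\le N_*$ put

$$u=N_j/n,\qquad v=N_*/N_j,\qquad w_j=\max(u^{-\eta},v^{-\eta}),$$

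where $\eta>0$ is a small constant. Then $w_j\le1$ and $\sum_jw_j\le C$.

By Schütt (1984), for every $h\ge1$ the unit ball of $l_p^D$ has a Euclidean $h^{-\nu}$-net whose cardinality has logarithm at most $Ch\log(2+D/h)$. This bound is increasing in $h$. Level $j$ of $\mathfrak M$ is an $l_p$-ball of radius $\varepsilon v^{s'}$. So we obtain an $\varepsilon w_j$-net $F_j$ of it by taking $h=v^gw_j^{-1/\nu}\ge1$.

We have $h\le v^{g+\eta/\nu}$. Since $\varepsilon\ge n^{-s}$, we also have $v^g\le nu^{-g}$, and hence $h\le nu^{-g+\eta/\nu}$. Therefore

$$\log_2|F_j|\le C\min\big\{nu^{-g+2\eta/\nu},\ v^{g+\eta/\nu}\log(2+N_*)\big\}. \tag{26}$$

For small $\eta$ it follows that $1\le h\le nw_j$ and $\log_2|F_j|\le Cnw_j$. So Lemma 4 applies with $m_j=\lceil Cnw_j\rceil$, and $\sum_jm_j\le Cn$. The mean square error of these levels is at most

$$C\varepsilon^2+C\sum_j\tau^2N_j^{2a+1}w_j^{-1}\log_2|F_j|.$$

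If $g>2a+1$, use the first bound in (26) and $w_j\ge u^{-\eta}$. For small $\eta$ the sum is at most

$$C\delta^2n^{2a+1}\sum_ju^{2a+1-g+\eta+2\eta/\nu}\le C\delta^2n^{2a+1}\le Cn^{-2s}.$$

If $g<2a+1$, use the second bound and $w_j\ge v^{-\eta}$. For small $\eta$ the sum is at most

$$C\tau^2N_*^{2a+1}\log(2+N_*)\sum_jv^{g-2a-1+\eta+\eta/\nu}\le C\tau^2N_*^{2a+1}\log(2+N_*).$$

Since $N_*\le\varepsilon_*^{-1/s'}$, this is at most $CN_*^{-2s'}=C\varepsilon^2$. ∎

COROLLARY. *Under the conditions of Theorem 4, fix a sufficiently large $K$ and put $\varepsilon=e_\delta(a)$. As $\delta\to0$,*

$$n_\delta(K)\asymp\begin{cases}\varepsilon^{-1/s},&s>(2a+2)\nu,\\[2pt]\varepsilon^{-(2a+1)(1/s'-1/s)}\log(1/\varepsilon),&(2a+1)\nu<s<(2a+2)\nu,\\[2pt]\varepsilon^{-1/s'},&\nu<s<(2a+1)\nu.\end{cases} \tag{27}$$

*Sequential designs save at most a constant factor in the first zone, and at most a factor $C\log(1/\varepsilon)$ in the other two. For deterministic noise, $n^{\det}_\delta(K)\asymp e_\delta^{\det}(a)^{-1/s'}$ for all $s>\nu$.*

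PROOF. The condition $n^{-s}\le C\varepsilon$ requires $n$ to be at least of order $\varepsilon^{-1/s}$. The condition $\varepsilon_*\le C\varepsilon$ requires $n$ to be at least of order

$$\delta^2\varepsilon^{-2-(2a+1)/s'}\log(1/\varepsilon).$$

Express $\delta$ through $\varepsilon$ by (24). When $s<(2a+2)\nu$ the second requirement is the stronger one, and Theorem 4 gives (27).

For the Besov ball $R_j\asymp N_j^{-s'}$, so (23) gives $e^{\det}_\tau(b)\asymp\tau^{s'/(s'+b)}$ for $\tau\le1$. The assertion on sequential designs now follows from (21) and (25), and the last assertion from (22). ∎

On the two boundary lines excluded from (27), Theorem 2 still gives the exponent, but we do not determine the logarithmic factor.

The first two zones of (27) share one formula for the minimax error, so the transition at $s=(2a+2)\nu$ cannot be seen in $e_\delta(a)$. It is the passage from the dense to the sparse zone for the degree $a+1/2$. Above this line, white noise permits as much compression as exact data. Below the line $s=(2a+1)\nu$, designs chosen in advance save nothing in order over cut-off, which uses about $\varepsilon^{-1/s'}$ coefficients. Under deterministic noise they save nothing in any zone.

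Finally, consider a class that is not a Besov ball. Let $d\ge2$, and let $\mathfrak M$ consist of the functions bounded by $1$ with total variation at most $1$. This class is regular, and

$$e_\delta(b)=\delta^{\frac1{d(2b+1)}+o(1)};$$

compare del Álamo and Munk (2020). To check this rate, note that the wavelet coefficients satisfy

$$|\theta_j|_1\le CN_j^{1/2-1/d},\qquad|\theta_j|_\infty\le CN_j^{-1/2}.$$

Conversely, a single level that satisfies these bounds with a small constant belongs to $\mathfrak M$.

Put $N=\delta^{-1/(b+1/2)}$. The levels with $N_j>N$ carry energy at most $CN^{-1/d}$. On each of the other levels, least squares over the $l_1$-ball has mean square error at most $C\sqrt\ell\,\delta N_j^{b+1/2-1/d}\le C\sqrt\ell\,N^{-1/d}$. For the lower bound, a level with $N_j\asymp N$ contains a cube whose dimension is of order $N^{1-1/d}$ and whose side is of the order of the noise, $N^{-1/2}$.

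Theorem 2 now shows that the difficulty at the optimal precision $\varepsilon=e_\delta(a)$ is $\varepsilon^{-2d+o(1)}$, for every $a$. Planar images of bounded variation thus need $\varepsilon^{-4+o(1)}$ functionals chosen in advance, although by Schütt's bound $\varepsilon^{-2+o(1)}$ bits describe such an image to the same precision.
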